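# The density of states between the single defect peaks of a random lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single defect approximation describes the tails of the Laplacian spectrum of a random graph with mean connectivity $q$ as a comb of peaks. There is one peak for each connectivity $k$, with a Poisson weight of exponential order $e^{-w}$. We ask how large the density of states is between the peaks. We work at infinite size, with $k$ large, $q>1$ bounded away from $1$, and $k/q$ bounded away from $0$ and $1$. We prove that the density of states is everywhere at least $e^{-(\log_2\ln k+O(1))w}$, and that this is also the value of its absolutely continuous density at a typical energy. The exponent counts the defects needed to tune a level to a generic position, and the base $2$ comes from Egyptian fractions. At fixed $q>1$ and for almost every $x$, the density at $k+x$ is $\exp[-(1+o(1))\,k\ln k\,\log_2\ln k]$.

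---

In a disordered system, states far from the centre of the spectrum are produced by rare local configurations. Their number is usually estimated by finding the most probable configuration with a level at the required energy. When the disorder is geometrical, configurations are labelled by integers. The most probable ones then reach only a thin set of energies, and the estimate says nothing about the others.

The Laplacian of a random graph [1] is the simplest example. Biroli and Monasson [2] found that its spectral tails consist of peaks, each due to the sites of one abnormal connectivity. Their single defect approximation (SDA) reproduces the positions and weights of these peaks, and puts no states between them. They noted that iterating the scheme would reveal finer structure. Semerjian and Cugliandolo [3] carried out a second iteration for the adjacency matrix, and Kühn [4] separated numerically the contributions of the different connectivities.

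Rigorous work on the continuous background has concerned its existence. For the adjacency matrix, Bordenave, Sen and Virág [5] proved that the density of states has a continuous part above the percolation threshold. Arras and Bordenave [6] obtained absolutely continuous spectrum in the central band at large connectivity. The closest result to ours is that of Bordiga, Cipolloni and Salvi [7]: for every $q>1$, the adjacency density of states has an absolutely continuous part that is positive almost everywhere. Their theorem is qualitative. To our knowledge, the size of the background between the peaks has been neither computed nor conjectured.

In this letter we determine it for the Laplacian. It is a power of the weight of the neighbouring peak, with an exponent that diverges like an iterated logarithm. We first state the result and explain it on a simple picture. We then prove the upper bound by counting levels of clusters of defects, and the lower bound from the self-consistent equation underlying SDA.

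Let $L$ be the Laplacian (degree minus adjacency matrix) of the graph on $N$ sites whose edges are present independently with probability $q/N$. We use unscaled energies, so $E=q\lambda$ in the notation of [2]. As $N\to\infty$, the eigenvalue distribution converges to a measure $p$, the mean spectral measure of the Laplacian at the root $o$ of a Poisson($q$) Galton–Watson tree [8]. From now on $L$ acts on this tree. We write $p'$ for the density of the absolutely continuous part of $p$, and $|J|$ for Lebesgue measure.

Fix $\kappa\in(0,1)$, and let $q$ and the integer $k$ satisfy
$$q\ge1+\kappa,\qquad k\ge\kappa q,\qquad |k-q|\ge\kappa k. \tag{1}$$
This covers high energies at fixed $q>1$, and both tails at large $q$ and fixed $\lambda\ne0,1$. Set
$$\Delta=k-q,\qquad E_k=k+\frac k\Delta,\qquad w=k\ln\frac kq-k+q,\qquad \ell=\log_2\ln k .$$
Here $E_k$ is the level of one defect of connectivity $k$ on a Cayley tree [2], and the fraction of such sites is $e^{-w+O(\ln k)}$. The window $W_k=[E_k,E_k+1]$ contains the whole gap up to $E_{k+1}$.

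**Theorem.** *There are an absolute constant $C_0$ and a number $k_0(\kappa)$ such that, if (1) holds and $k\ge k_0$:*

*(a) Every Borel set $J\subset W_k$ satisfies $p(J)\ge e^{-(\ell+104)w}|J|$.*

*(b) For every $0\le t<\ell$ there is a set $U\subset W_k$ with $|U|\le C_0\exp(-2^t/12)$ and $p(W_k\setminus U)\le e^{-(\ell-t)w}$.*

By Markov's inequality, it follows that
$$\log_2\ln k-t-1\ \le\ -\frac{\ln p'(E)}{w}\ \le\ \log_2\ln k+104 \tag{2}$$
on $W_k$, outside a set of length at most $C_0\exp(-2^t/12)+e^{-w}$. The lowest and the typical values of the density thus have the same exponent, up to a bounded term.

**Corollary.** *Fix $q>1$. For almost every $x\in(0,1)$, as $k\to\infty$,*
$$-\ln p'(k+x)\sim\frac{k\,\ln k\,\ln\ln k}{\ln2}.$$

The following heuristic picture explains the exponent. Give a defect of connectivity $k$ some neighbours of connectivities $k+a_1,\dots,k+a_m$. Its level moves to $E_k+x$, where
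$$x\simeq\sum_{i=1}^m\frac1{x-a_i}.$$
Each additional defect costs a factor of about $e^{-w}$. Reaching a prescribed $x$ is thus a problem of approximation by sums of reciprocals, in which only the number of terms is paid for. The greedy algorithm of Fibonacci and Sylvester [9] squares the error at each step, so $\log_2\ln k$ defects bring it down to a power of $1/k$. Smaller errors can be corrected by cheap changes of the surroundings. We must show that no other cluster does essentially better, and that the cheap corrections produce a true density.

Below, $k$ is large. The constants $c,C$ and all estimates $O(\cdot)$, $o(\cdot)$ depend only on $\kappa$. By (1), $q\le Ck$, $ck\le|\Delta|\le Ck$ and $ck\le w\le Ck\ln k$. We write $E=E_k+x$ with $x\in[0,1]$, so that $E=k+O(1)$, and $P_t(j)=e^{-t}t^j/j!$.

Let us start with the upper bound. Let $\mathcal M_n$ be the set of symmetric $n\times n$ matrices with integer diagonal and off-diagonal entries in $\{0,-1\}$. Let $S_m$ be the set of all eigenvalues of such matrices with $n\le m$. The next estimate is a matrix version of the classical doubly exponential count of sums of unit fractions; see [10] for the related growth of the sumsets of $\{1/n\}$.

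**Lemma 1.** *For $m\ge1$ and $0<\delta\le1$,*
$$|\{x\in[0,1]:\operatorname{dist}(x,S_m)<\delta\}|\le C_0\,\delta^{\,2^{-m-1}} .$$

*Proof.* Fix $0<\epsilon\le1$. We define finite families $\mathcal B_i\subset\mathcal M_i$ recursively, writing $u_j=\#\mathcal B_j/\epsilon$ and $R_j=10\cdot4^ju_j$. The family $\mathcal B_0$ consists of the empty matrix. A matrix belongs to $\mathcal B_i$ if, for some $j<i$, its leading $j\times j$ block is in $\mathcal B_j$ and its other diagonal entries have modulus at most $2^{i-j}R_j$. Counting gives
$$u_i\le\sum_{j<i}u_j\,(3\cdot2^{i-j}R_j)^{i-j}\,2^{i^2}\le2^{9i^2}\max_{j<i}u_j^{1+i-j}.$$
Since $1+i-j\le2^{i-j}$, we get $2^{-i}\log_2u_i\le\max_{j<i}2^{-j}\log_2u_j+9i^22^{-i}$. Hence $u_i\le(C_1/\epsilon)^{2^i}$ with $C_1$ absolute.

Let $T\in\mathcal M_n$, $n\le m$, have an eigenvalue $y\in[-1,2]$. Order its diagonal so that $|a_1|\le\dots\le|a_n|$, and let $j$ be the largest index whose leading block $T_j$ is in $\mathcal B_j$. By maximality, $|a_i|>2^{i-j}R_j$ for all $i>j$. Therefore $D=\operatorname{diag}(|a_i-y|)_{i>j}$ satisfies $\operatorname{tr}D^{-1}\le2/R_j\le1/5$.

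Let $T'$ be the complementary block and $F$ the block coupling it to $T_j$. The matrix $D^{-1/2}(T'-y)D^{-1/2}$ has diagonal entries $\pm1$, and its off-diagonal part has norm at most $\operatorname{tr}D^{-1}$. Also $\|D^{-1/2}F\|^2\le j\operatorname{tr}D^{-1}$. So $T'-y$ is invertible and $\|F^T(T'-y)^{-1}F\|\le4j/R_j$. By the Schur complement formula, $j\ge1$ and $y$ lies within $4j/R_j$ of an eigenvalue of $T_j$.

The length to be estimated is thus at most
$$\sum_{j=1}^m2j\,\epsilon u_j\Big(\frac{4j}{R_j}+\delta\Big)\le\epsilon+\delta\,(C_2/\epsilon)^{2^m},$$
with $C_2$ absolute. Take $\epsilon=C_2\delta^{2^{-m-1}}$. If this exceeds $1$, the claim is trivial. ∎

**Lemma 2.** *For $1\le m\le\ell+1$,*
$$p\big(\{E_k+x:\ x\in[0,1],\ \operatorname{dist}(x,S_m)\ge k^{-1/3}\}\big)\le e^{-mw}. \tag{3}$$

*Proof.* Call a site $v$ of degree $d_v$ a *defect* if $(d_v-q)/\Delta\ge1-k^{-1/4}$. Group the defects into *clusters* by linking those at distance at most $4$. Put $M=k^{0.01}$. Any site of degree above $Mk$ is declared *bad*. A defect $v$ is also bad in each of the following cases:

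1. it has a neighbour of degree above $Mk$;
2. $\sum_{j\sim v}(d_j-q)^2>M^3k^2$;
3. its cluster has more than $m$ elements.

We first bound the probability that $o$ is bad. A degree $d$ satisfies $\mathbb P(|d-q|>s)\le Ce^{-c\min(s^2/k,s)}$. So a degree above $Mk$ occurs at or next to $o$ with probability at most $e^{-cMk}$. The same inequality gives $\mathbb E[e^{c(d-q)^2/(Mk)};\,d\le Mk]\le2$ for small $c$. When no such large degree occurs, case 2 therefore contributes at most $2^{Mk}e^{-cM^2k}$.

In case 3, some subtree with at most $4m+1$ sites contains $o$ and $m+1$ defects. There are at most $C^m$ marked shapes for it. We use the Mecke formula: summing over a selected child gives a factor $q$ and leaves a Poisson($q$) number of other children. By Chernoff's bound, each marked site is then independently a defect with probability at most $\exp(-w+Ck^{3/4}\ln k)$. The shapes and the selected children give a factor at most $C^mq^{4m}$. Altogether,
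$$\mathbb P(o\text{ is bad})\le\exp\big(-(m+1)w+k^{0.8}\big). \tag{4}$$

Let $\Pi$ be the projection on the good sites, let $H$ be $\Pi L\Pi$ restricted to them, and let $r=k^{-0.4}$. We claim that if $\|(H-E)\psi\|\le r$ for a unit vector $\psi$, then $\operatorname{dist}(x,S_m)\le8r$.

Split the good sites into defects and others, and write
$$H=\begin{pmatrix}D-A&-B^T\\-B&H'\end{pmatrix},\qquad\psi=\binom uv,\qquad (H-E)\psi=\binom f{f'},$$
where $D$ contains the degrees of the good defects. A forest with degrees at most $Mk$ has adjacency norm at most $2\sqrt{Mk}$. Non-defects have $|d-E|\ge ck^{3/4}$. Thus $R=(E-H')^{-1}$ satisfies $\|R\|\le Ck^{-3/4}$ and $\|RB\|=o(1)$. From $v=-R(Bu+f')$ we obtain $\|u\|\ge1/2$ and
$$\|(D-A-E+B^TRB)u\|\le2r. \tag{5}$$

With $Y=H'-E+\Delta$ one has the exact identity
$$R=\Delta^{-1}+\Delta^{-2}Y+\Delta^{-2}YRY .$$
The column of $B$ at a good defect $h$ is the indicator of its non-defect neighbours, all of which are good. Hence $\|B^TB-D\|\le2m$. The corresponding column of $YB$ equals $d_j-q+O(1)$ at these neighbours $j$, equals $0$ or $-1$ at distance two from $h$, and vanishes elsewhere. Its squared norm is at most $CM^3k^2$. Columns from different clusters have disjoint supports, so $\|YB\|^2\le CmM^3k^2$. Consequently
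$$\|B^TRB-D/\Delta\|\le C\big(mk^{-1}+\sqrt m\,M^2k^{-1/2}+mM^3k^{-3/4}\big)\le r .$$

Put $a=D-k$. Then (5) gives $\|((1+1/\Delta)a-A-x)u\|\le3r$. This implies $\|au\|\le Cm$, and so $\|(a-A-x)u\|\le4r$. The operator $a-A$ is a direct sum of matrices from $\mathcal M_n$ with $n\le m$, which proves the claim.

Now suppose $\operatorname{dist}(x,S_m)\ge k^{-1/3}>8r$. By the claim, the range of the spectral projection of $L$ on $[E-r,E+r]$ meets the range of $\Pi$ only at $0$. The tree is unimodular, so $\mathbb E\langle\delta_o,\cdot\,\delta_o\rangle$ is a trace on the von Neumann algebra of bounded equivariant operators [11]. Two projections with trivial intersection have traces adding up to at most $1$; this way of bounding spectral mass is used in [5]. Hence $p([E-r,E+r])\le\mathbb P(o\text{ is bad})$. Covering the set in (3) by $O(1/r)$ such intervals and using (4) completes the proof. ∎

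Part (b) of the theorem follows with $m=\lceil\ell-t\rceil$. Indeed, by Lemma 1 the excluded set has length at most $C_0\exp(-2^{\ell-m-1}/3)\le C_0\exp(-2^t/12)$.

We now turn to the lower bound. We use a real form of the self-consistent equation of [2], obtained by Lloyd's device of trading the imaginary part of the energy for Cauchy noise [12]. Fix $0<\eta\le e^{-2k}$. Let $K_v$ be the number of children of $v$, and let the $\zeta_v$ be independent standard Cauchy variables. Consider
$$\gamma_v=\frac1{X_v},\qquad X_v=1-E+\eta\zeta_v+\sum_{j\text{ child of }v}(1-\gamma_j). \tag{6}$$
Let $\nu_t$ be the law of $\gamma_o$ when the tree is cut at generation $t$ and the value $-1/\Delta$ is imposed there.

For complex $\alpha$, let $\mathcal C_\alpha$ be the Cauchy law with centre $\operatorname{Re}\alpha$ and width $|\operatorname{Im}\alpha|$. Inversion maps $\mathcal C_\alpha$ to $\mathcal C_{1/\alpha}$, and parameters in the same half-plane add under convolution. Given the tree, $\gamma_o$ therefore has law $\mathcal C_{\Gamma_t}$, where $\Gamma_t$ solves the noiseless recursion at $z=E+i\eta$.

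That recursion is the Schur complement formula for the resolvent. The Laplacian of a locally finite graph is essentially self-adjoint on finitely supported vectors [13]. Hence $\Gamma_t$ converges to the number $\Gamma$ defined by $1/\Gamma=1+1/G$, where $G=\langle\delta_o,(L-z)^{-1}\delta_o\rangle$. So $\nu_t$ converges weakly to $\nu=\mathbb E\,\mathcal C_\Gamma$, which is a fixed point of (6). When the $\gamma_j$ have law $\nu$, the variable $X_o$ has a continuous density $\varphi$, and
$$\varphi(1)=\frac1\pi\,\mathbb E\operatorname{Im}G=\frac1\pi\int\frac{\eta\,dp(E')}{(E'-E)^2+\eta^2}. \tag{7}$$
To prove (a), it suffices to show that $\varphi(1)\ge e^{-(\ell+104)w}$ for all $E\in W_k$ and all such $\eta$, and then to let $\eta\to0$.

Call a value $\gamma=1/X$ *tame* if $|X+\Delta|\le k^{0.55}$, and *wild* if $|X|\le k^{1/2}$. Call a site *plain* if $|K_v-q|\le k^{0.52}$ and $\eta|\zeta_v|\le e^{-k}$. A site fails to be plain with probability at most $\exp(-k^{0.03})$. By (6), a plain site with no wild child is tame.

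Put $\omega=\Delta^{-2}$. A product of two tame values equals $\omega(1+O(k^{-0.45}))$. If two configurations have the same $K_u,\zeta_u$ in the generations before $r$, then (6) gives
$$X_o'-X_o=\sum_{|v|=r}(X'_v-X_v)\prod_{o<u\le v}\gamma_u\gamma_u' . \tag{8}$$

Our first task is to show that resonances do not proliferate under iteration, at any energy of the window.

**Lemma 3.** *Under $\nu$, a value is tame with probability at least $1-k^{-3}$.*

*Proof.* Let $b_t$ be the $\nu_t$-probability of a wild value and $b=\exp(-k^{0.02})$. We show by induction that $b_t\le b$. The probability of a non-tame value is then at most $2qb$ for every $t$, and the lemma follows in the limit.

Let $n$ be a bounded integer, chosen below. If $t<2n$, the root is tame whenever all sites are plain, so $b_t\le b$. Let $t\ge2n$. If the root is wild and all sites in the first $n$ generations are plain, there is a descending path $v_0=o,\dots,v_n$ of wild sites.

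By the Mecke formula, the mean number of such paths is $q^n$ times the probability that $\gamma_0,\dots,\gamma_n$ are wild in the following model. The value $\gamma_n$ has law $\nu_{t-n}$, and $1/\gamma_i=V_i-\gamma_{i+1}$. Here $V_i=2-E+\eta\zeta_i+\sum(1-\gamma_j)$, the sum running over a Poisson($q$) number of independent side children of $v_i$.

Define $B_{-1}=-\Delta$, $B_i=V_i-1/B_{i-1}$ and $B=B_{n-1}$. Then $B$ is the variable $X$ at the root of a tree $T^*$, obtained by deleting the subtree of $v_n$, rerooting at $v_{n-1}$, and giving $v_0$ an extra child of value $-1/\Delta$. The tree $T^*$ is independent of $\gamma_n$. It has a spine, and its generation sizes satisfy $Z_0=1$ and $Z_{r+1}=1+\text{Poisson}(qZ_r)$ for $r<n$.

Let $\mathcal G$ be the event that the sites of $T^*$ before generation $n$ are plain (not counting the spine child) and that its off-spine sites up to generation $n$ are tame. On $\mathcal G$ the spine is tame too. By the induction hypothesis, $\mathbb P(\mathcal G^c)\le k^Cb$.

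On $\mathcal G$, a wild path has $\gamma_{i+1}=V_i-1/\gamma_i=-\Delta(1+o(1))$ for $0\le i<n$. Moreover,
$$|\gamma_1-B_0|\le k^{1/2}+1,\qquad\gamma_{i+1}-B_i=\frac{\gamma_i-B_{i-1}}{\gamma_iB_{i-1}} .$$
It follows that $|\gamma_n-B|\le\omega^{n-2}/10$. Writing $Q_r=\sup_a\mathbb P(|B-a|\le\omega^r/10)$, we obtain
$$b_t\le k^C\exp(-k^{0.03})+q^nb\,(Q_{n-2}+k^Cb).$$
It remains to choose $n$ so that $Q_{n-2}\le q^{-n}/4$. Let $q_1$ be a large absolute constant.

Suppose first that $q\ge q_1$. Take $n=12$ and $2\le r\le10$. Given $T^*$ up to generation $r$, realize the off-spine sites of generation $r+1$ as the first $\mathcal N$ entries of an i.i.d. list. Each entry consists of a uniformly chosen parent and a value, and $\mathcal N$ is Poisson with mean $s=qZ_r$. Condition also on the list, on the noises up to generation $r$, and on the spine value in generation $r+1$. Then $B=F(\mathcal N)$ for a fixed function $F$.

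Call $\mathcal N$ admissible if the values used in generation $r+1$ are tame and all earlier sites are plain. This holds on $\mathcal G$. The admissible integers form an interval, on which $F$ has increments $\omega^r(1+o(1))$ by (8). So at most one admissible $j$ has $|F(j)-a|\le\omega^r/10$.

Suppose $s\ge q^3/4$ and $j\le s+\sqrt s\ln q$. For $0\le i\le q^{1.4}$ we then have $P_s(j+i)\ge P_s(j)/2$. Each such $j+i$ is either inadmissible or satisfies $|F(j+i)-a|\le\omega^{r-1}/10$, because $q^{1.4}\omega=o(1)$. The events $s<q^3/4$ and $\mathcal N>s+\sqrt s\ln q$ have probability smaller than any fixed power of $1/q$. Summing over $i$ and averaging gives
$$Q_r\le2q^{-1.4}Q_{r-1}+q^{-20}.$$
Nine applications give $Q_{10}\le2^{10}q^{-12.6}\le q^{-12}/4$.

Suppose next that $q\le q_1$. Choose $n$ with $2^{n-2}\ge8q_1^2$. With probability $1-o(1)$, the event $\mathcal G$ holds and $T^*$ has at most $\ln k$ sites up to generation $n$. For two such realizations with the same shape up to generation $r\le n-2$, formula (8) gives
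$$B'-B=\omega^r\big(Z'_{r+1}-Z_{r+1}+o(1)\big),$$
the noises being exponentially small. The condition $|B-a|\le\omega^{n-2}/10$ therefore prescribes each of $Z_1,\dots,Z_{n-1}$ as a function of the preceding generations.

Let $f_r$ be the probability, given the tree up to generation $r$, that all later prescriptions are met. We use
$$P_s(j-1)=jP_s(j)/s\le s^{-1/2},\qquad\sqrt j\,P_s(j)\le1/2\qquad(j\ge1).$$
These give $f_{n-2}\le Z_{n-2}^{-1/2}$ and then $f_{n-3}\le1/(2qZ_{n-3})$. They also show that $f_{r+1}\le\alpha/Z_{r+1}$ implies $f_r\le\alpha/(2qZ_r)$. Hence $Q_{n-2}\le(2q)^{2-n}+o(1)\le q^{-n}/4$. ∎

We next extract a density from the randomness of the infinite branches. This is where $q>1$ is essential. The passage from Fourier decay to a density by convolution follows [7], where the decay comes from a theorem of Li [14]. We need explicit constants, and prove the decay directly.

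**Lemma 4.** *There are $n_0\le C\ln k$ and an interval $I_0$, of length at least $e^{-C\ln^2k}$ and lying within $o(1)$ of the origin, such that $\nu^{*n_0}\ge k^{-C}\mathbf 1_{I_0}\,dy$.*

*Proof.* By Kolmogorov's extension theorem, (6) has a solution on the whole tree in which every value has law $\nu$ and the subtrees of the children of a site are independent copies. Call a site *safe* if it is plain and its children are tame. A safe site is tame, and by Lemma 3 a site is safe with probability $1-o(1)$.

Call a site *live* if it starts an infinite descending line of safe sites. The probabilities $\theta_j$ of starting a safe line of $j$ sites satisfy $\theta_{j+1}\ge1-e^{-q\theta_j}-o(1)$. Since $q\ge1+\kappa$, a site is live with probability $\theta\ge c$.

Let $\sigma$ be the law of the value of a live site, so that $\nu\ge\theta\sigma$. A site is live exactly when it is plain, its non-live children are tame, and some child is live. Therefore $\sigma$ satisfies
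$$\gamma\overset{d}{=}\Big(V-\sum_{j\le Z}\gamma_j\Big)^{-1}, \tag{9}$$
where the $\gamma_j$ are i.i.d. with law $\sigma$ and independent of $(V,Z)$, with $1\le Z\le Ck$ and $|V+\Delta|\le2k^{0.52}$. Any tame inputs in (9) give a tame output.

Two live children occur with probability at least $\theta^2\,\mathbb P(K\ge2)\ge c$. So $\mathbb E[1/Z]\le e^{-2a}$ for some $a=a(\kappa)\in(0,1)$. Similarly, given that a site is live, each parity of $K$ has probability at least $c$. A safe site has $X=1-E+K(1+1/\Delta)+o(1)$, and hence $\operatorname{Var}\sigma\ge ck^{-4}$.

Unfold (9) for $2s$ generations, and put $\epsilon=k^{-0.4}$, $\rho=(\omega e^\epsilon)^s$ and $n=\lceil e^{as}\rceil$. By convexity, the size $Z_s$ of generation $s$ obeys $\mathbb E[1/Z_s]\le e^{-2as}$. Thus $\mathbb P(Z_s<n)\le2e^{-as}$.

When $Z_s\ge n$, choose $n$ sites $y$ in generation $s$, and one descendant of each in generation $2s$. Condition on everything except the values of these descendants. Compare with the reference configuration $\gamma^*$ in which they equal $-1/\Delta$, using
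$$\gamma_v-\gamma_v^*=\gamma_v\gamma_v^*\sum_j(\gamma_j-\gamma_j^*).$$
The differences $Y_y=\gamma_y-\gamma_y^*$ are independent and satisfy $|Y_y|\le\rho$. The same identity applied to two samples gives $\operatorname{Var}Y_y\ge(\omega e^{-\epsilon})^{2s}\operatorname{Var}\sigma$. Before generation $s$ we have $|\gamma_v/\gamma_v^*-1|\le n\rho$. It follows that
$$\gamma_o=\gamma_o^*+\sum_y\alpha_yY_y+O(sn^2\rho^3),$$
where $\alpha_y=\prod_{v<y}(\gamma_v^*)^2$ lies between $(\omega e^{-\epsilon})^s$ and $\rho$.

Given a frequency $|\xi|>1$, take the least $s$ with $|\xi|\rho^2\le1$. Then $|\xi|\rho^2\ge\omega^2$ and $|\xi|\le k^{5s}$. Each $\xi\alpha_yY_y$ is bounded by $1$ and has variance at least $ck^{-12}e^{-8\epsilon s}$. Any variable with $|Y|\le1$ satisfies $|\mathbb Ee^{iY}|\le e^{-c\operatorname{Var}Y}$. So
$$|\hat\sigma(\xi)|\le2e^{-as}+\exp\big(-ck^{-12}e^{(a-8\epsilon)s}\big)+Csn^2\rho .$$
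For $s\ge C\ln k$ this is at most $e^{-as/2}$. Hence
$$|\hat\sigma(\xi)|\le|\xi|^{-a/(10\ln k)}\qquad\text{for }|\xi|\ge\Xi=e^{C\ln^2k}.$$

Take $n_0=\lceil30\ln k/a\rceil$. By Fourier inversion, $\sigma^{*n_0}$ has a density whose derivative is bounded by $\Xi^2$. It is supported within $O(n_0/k)$ of the origin, so its maximum is at least $1$. It is therefore at least $1/2$ on an interval of length $\Xi^{-2}$. Finally, $\nu^{*n_0}\ge\theta^{n_0}\sigma^{*n_0}$. ∎

The interval $I_0$ is too short to be hit by the greedy algorithm, whose precision is limited to $k^{-2}$. We now widen it, at a cost negligible compared with that of one defect.

Let $\vartheta=e^{-\ln^3k}$. Say that a number $y$ *has cost* $\Lambda$ if $\nu([y-\vartheta,y+\vartheta])\ge e^{-\Lambda}$. By Lemma 3 and the pigeonhole principle, for each $0\le d\le q+k+2$ there is a number
$$\bar X_d=1-x+(d-k)(1+1/\Delta)+o(1) \tag{10}$$
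such that $1-E+\eta\zeta+\sum_{j\le d}(1-\gamma_j)$ lies within $\vartheta$ of $\bar X_d$ with probability at least $\vartheta$.

Giving a site $d+n$ children in (6) yields the following rule. Let $y_1,\dots,y_n$, $n\le k$, have costs $\Lambda_1,\dots,\Lambda_n$, and suppose that $D=\bar X_d+\sum_j(1-y_j)$ satisfies $D^2\ge4(n+1)$. Then
$$1/D\ \text{ has cost }\ \sum_j\Lambda_j+\ln^3k-\ln P_q(d+n). \tag{11}$$
Indeed, the error in $X$ is at most $(n+1)\vartheta$, and inversion reduces it below $\vartheta$.

**Lemma 5.** *There are $n_1\le C\ln^2k$ and an interval $I$, of length $k^{-1.91}$ and lying within $o(1)$ of the origin, such that $\nu^{*n_1}\ge\exp(-k^{0.72})\,\mathbf 1_I\,dy$.*

*Proof.* We use (11) with $d=\lceil q\rceil$. Then $\bar X_d=-\Delta+O(1)$ and $-\ln P_q(d+n)\le C(n+1)\ln k$. The number $g=1/\bar X_d$ has cost $C\ln^3k$. For integers $0\le h\le3k^{0.7}$, the number $y(h)=1/(\bar X_d+h(1-g))$ has cost $C(h+1)\ln^3k$. Its third difference is
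$$y(0)-3y(h)+3y(2h)-y(3h)=6h^3(1-g)^3\prod_{i=0}^3y(ih)=6h^3\omega^2(1+o(1)).$$
Let $h$ range over $[k^{0.01},k^{0.7}]$. For each $s\in[k^{-3.96},k^{-1.91}]$, the positive and the negative terms on the left provide two quadruples whose sums differ by $s(1+o(1))$.

The ratio of the endpoints of this range of $s$ exceeds $1/\omega$. So any smaller $s\ge e^{-C\ln^2k}$ equals $\omega^js'$, with $s'$ in the range and $1\le j\le C\ln k$. Insert each quadruple for $s'$ into (11), then reinsert the single output $j-1$ more times. Each application multiplies the difference by $\omega(1+O(1/k))$. Complete each final output to a quadruple with three copies of $g$.

Thus, for every $s\in[e^{-C\ln^2k},k^{-1.91}]$, there is $t=O(1/k)$ such that $\nu^{*4}$ gives mass at least $\exp(-k^{0.71})$ to each of the intervals of radius $s/10$ around $t$ and $t+s$.

Suppose that $\nu^{*n}$ has density at least $\alpha$ on $[u,u+2s]$. Then $\nu^{*(n+4)}$ has density at least $\alpha\exp(-k^{0.71})$ on $[u+t+0.1s,\,u+t+2.9s]$, an interval longer by a factor $1.4$. Starting from Lemma 4, $O(\ln^2k)$ such steps prove the claim. ∎

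We can now place the defects. Let $\varsigma$ be the sign of $\Delta$, and $y_0=2/|\Delta|$. As $d$ runs from $k$ to $q$, formula (10) shows that $-\varsigma\bar X_d$ increases by steps $1+o(1)$, from at most $1+o(1)$ to $|\Delta|+O(1)$. For any $y\in[y_0,1/15]$, one of these numbers lies in $[1/y,1/y+2]$. Between $q$ and $k$, Stirling's formula gives $-\ln P_q(d)\le w+C\ln k$. By (11) with $n=0$, there is therefore $y'$ such that
$$y-2y^2\le y'\le y,\qquad-\varsigma y'\text{ has cost }w+2\ln^3k. \tag{12}$$

Take $m=\lceil\ell\rceil+101$, and give the root $k-2\varsigma$ children. Of these, $m$ will be defects, $n_1$ will supply the density of Lemma 5, and the remaining $d$ will be ordinary. With $u_I$ the midpoint of $I$, define the target
$$T=-\varsigma\,(\bar X_d-1+n_1+m-u_I)=2+\varsigma x+o(1).$$

We choose $y_1',\dots,y_m'$ greedily. Start from the remainder $t_0=T-my_0\in[0,4]$. At step $i$, apply (12) with $y=y_0+\min(t_{i-1},1/20)$, and set $t_i=t_{i-1}+y_0-y_i'\ge0$. While the remainder exceeds $1/20$ it drops by more than $1/25$ per step, so this phase lasts at most $100$ steps. Afterwards $t_i\le2(t_{i-1}+y_0)^2$, which gives
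$$8t_i\le\max(8t_{i-1},8y_0)^2 .$$
Since $8/20<1/e$, after $j$ further steps we have $8t_i\le\max(e^{-2^j},64y_0^2)$. There are at least $\ell+1$ further steps, and so
$$T-\sum_{i\le m}y_i'=t_m=O(k^{-2}).$$

Require that the ordinary children and the noise realize $\bar X_d$ within $\vartheta$, and that the $i$-th defect lies within $\vartheta$ of $-\varsigma y_i'$. Let $\Sigma$ be the sum of the other $n_1$ values. Then
$$X_o-1=u_I-\Sigma+O(k^{-2}),$$
with an error independent of $\Sigma$. Because $k^{-2}\ll|I|$, Lemma 5 bounds the density of $X_o$ from below on a neighbourhood of $1$. We obtain
$$\varphi(1)\ge P_q(k-2\varsigma)\;\vartheta\;e^{-m(w+2\ln^3k)}\;e^{-k^{0.72}}\ge e^{-(m+2)w}\ge e^{-(\ell+104)w}.$$
By (7), this proves part (a) of the theorem. ∎

It remains to deduce the corollary. At fixed $q$, we have $E_k=k+1+O(1/k)$ and $w\sim k\ln k$. Part (a) gives the required lower bound on $p'$. For the upper bound, group the integers $k$ according to $j=\lfloor\ell\rfloor$, and set $m=j-\lceil\log_2j\rceil$.

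By Lemma 1, the points of $[0,1]$ within $2\exp(-2^j/3)$ of $S_m$ have total length at most $2C_0e^{-j/6}$, which is summable in $j$. For almost every $x\in(0,1)$ and all large $k$, the energy $k+1+x$ therefore belongs to the set in (3). On that set, Markov's inequality gives $p'\le e^{-(m-1)w}$ outside a subset of length $e^{-w}$, which is summable in $k$. Since $m/\ell\to1$, the Borel–Cantelli lemma concludes the proof. ∎

In the range (1), the density between the SDA peaks is thus typically smaller than any fixed power of the peak weight. Yet a star of $\log_2\ln k+O(1)$ defects reaches every energy, and the upper bound shows that more complicated clusters typically save only a bounded number of defects. The condition $q>1$ cannot be dropped from (a), because for $q\le1$ the tree is finite and $p$ is purely atomic.

Our results are asymptotic in $k$ and do not give numerical values for the small connectivities tabulated in [2]. They concern the averaged density of states, and do not decide whether the corresponding states are localized. We have not determined the bounded term in (2), which should depend on the arithmetic of $x$.
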